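# Sharp Stability of Factored Schatten Quasi-Norms for Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang, Liu and Cheng expressed the Schatten-1/2 and 1/3 quasi-norms as minima of trace norm penalties over factorizations, and their identity has since been extended to all exponents and any number of factors. We strengthen it to a two-sided inequality valid for every factorization: the excess of the factored penalty over the quasi-norm is comparable to the squared imbalance between adjacent factors. The constants do not depend on the dimensions, the rank or the singular values, and both are optimal whenever the factor exponents are at most 2. The excess is also comparable to a squared distance from the optimal factorizations of the same matrix. For $p<1$ and factor exponents at most 2, we deduce that factorization preserves local minimizers, critical points and all Kurdyka–Łojasiewicz exponents in $[1/2,1)$. In particular, proximal alternating linearized minimization for the bi-trace and tri-trace models converges linearly for almost every least-squares instance.

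## 1 Introduction

In matrix completion, robust principal component analysis and related problems, the Schatten-$p$ quasi-norm with $p<1$ is a less biased substitute for the rank than the trace norm. Minimizing it directly requires large singular value decompositions (SVDs). Starting from the factored form of the trace norm [2], Shang, Liu and Cheng [1] avoided this cost by proving

$$2\|X\|_{S_{1/2}}^{1/2}=\min_{X=UV^T}\big(\|U\|_{\rm tr}+\|V\|_{\rm tr}\big),$$

together with a three-factor version for $p=1/3$. The papers [3, 4] extended these identities to arbitrary exponents and any number of factors, and [5, 6] gave column-wise variants. The identities determine the smallest value of the factored penalty, but give no estimate of the excess at any other factorization.

More is known when every factor carries a Frobenius penalty. The optimal factorizations are then the balanced ones [8], and local minimizers of the factored and original problems correspond [7]. Suppose that adjacent Gram matrices differ by at most $\varepsilon$ in trace norm. Then [9] bounds the excess by $\sqrt\varepsilon$ times a quantity that grows with the norms of the factors, and [10] finds balanced factors within $O(\sqrt\varepsilon)$, whose product is in general different.

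For convergence rates, [1] obtains a bound in terms of an undetermined Kurdyka–Łojasiewicz (KL) exponent. Under conditions on the regularization parameter, the exponent 1/2 is known for Frobenius penalties with a fully observed target [11], and at certain critical points of a column-wise least-squares model [12]. Exponents have been transferred through the Hadamard parametrization of vectors [14] and through maps of constant rank [13]. The matrix product does not have constant rank near over-parameterized balanced factors.

This leaves a basic question. How far from optimal is a given factorization, and can this be read from the small factors alone?

We first answer it with a dimension-free two-sided inequality, which contains the identities of [1, 3, 4] as its equality case. We then construct a nearby optimal factorization of the same matrix. Finally, we compare the factored and original problems for general losses, and obtain linear convergence for generic data.

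## 2 Notations and Background

For a real matrix with skinny SVD $Z=U\Sigma V^T$, and for $q>0$ and $\gamma\in\mathbb R$, put

$$|Z|=(Z^TZ)^{1/2},\qquad Z^{[\gamma]}=U\Sigma^\gamma V^T,\qquad \rho_q(Z)=\frac1q\|Z\|_{S_q}^q=\frac1q\sum_j\sigma_j(Z)^q .$$

The trace, Frobenius and spectral norms are $\|\cdot\|_{\rm tr}$, $\|\cdot\|_F$ and $\|\cdot\|_2$.

Fix $L\ge2$ and $p_1,\dots,p_L\in(0,\infty)$, and let $1/p=\sum_i1/p_i$. A factorization is a tuple $\mathbf X=(X_1,\dots,X_L)$ with $X_i\in\mathbb R^{d_{i-1}\times d_i}$, $d_0=m$ and $d_L=n$. Its product is always denoted by $X=X_1\cdots X_L$, and $d=\min_{0\le i\le L}d_i$.

We write $\partial$ for the limiting subdifferential, and call $\bar x$ a critical point of $g$ if $0\in\partial g(\bar x)$. A continuous function $g$ has *KL exponent* $\theta\in(0,1)$ at $\bar x$ if

$$(g(x)-g(\bar x))_+^\theta\le K\operatorname{dist}(0,\partial g(x))$$

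for some constant $K$ and all $x$ near $\bar x$.

## 3 Stable Schatten Quasi-Norm Factorization

The general form of the identities of [1] is as follows.

**Lemma 1** ([3, 4]). *If $\operatorname{rank}(X)\le d$, then $\rho_p(X)=\min_{X_1\cdots X_L=X}\sum_i\rho_{p_i}(X_i)$.*

### 3.1 Gap and Imbalance

**Definition 1.** The *gap* and the *imbalances* of $\mathbf X$ are

$$\Delta(\mathbf X)=\sum_{i=1}^L\rho_{p_i}(X_i)-\rho_p(X),\qquad h_i=\big\||X_i|^{p_i/2}-|X_{i+1}^T|^{p_{i+1}/2}\big\|_F\quad(1\le i<L).$$

We call $\mathbf X$ *balanced* if every $h_i$ is zero.

Each $h_i$ is computed from two $d_i\times d_i$ Gram matrices. Our main result shows that these numbers determine the gap up to constants.

**Theorem 1.** *Every factorization satisfies*

$$c\sum_{i=1}^{L-1}h_i^2\ \le\ \Delta(\mathbf X)\ \le\ C\Big(\sum_{i=1}^{L-1}h_i\Big)^2,\tag{1}$$

*where*

$$c=\frac1{2\max\{2,p_1,\dots,p_L\}},\qquad C=\max\Big\{\frac1{p_1},\frac1{p_L},\frac14\Big\}+\sum_{i=2}^{L-1}\frac1{p_i}.$$

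*For every choice of $p_1,\dots,p_L\in(0,2]$, both $c=1/4$ and $C$ are best possible, already for $2\times2$ factors. For these exponents we also have*

$$\max\Big\{\big\||X^T|^{p/2}-|X_1^T|^{p_1/2}\big\|_F,\ \big\||X|^{p/2}-|X_L|^{p_L/2}\big\|_F\Big\}\le\sum_{i=1}^{L-1}h_i.\tag{2}$$

All proofs are given in the Supplementary Materials.

**Remark.** Some special cases of (1) are classical. For $L=2$ and $p_1=p_2=2$, it compares the Bures and Hellinger distances (see [17] for these metrics). For scalars, the upper bound is close to an inequality of Shisha and Mond [18]. For two factors with equal exponents at most 4, it follows directly from the Araki–Lieb–Thirring inequality [15]. Our lower bound adapts a regrouping argument of [16]. The main difficulty is the upper bound for three or more non-commuting factors, which to our knowledge is new even without the sharp constant.

### 3.2 Distance to an Optimal Factorization

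Let $r=\operatorname{rank}(X)$, and let $\Sigma$ be the diagonal matrix of the nonzero singular values of $X$, in decreasing order. Consider factorizations of the form

$$Y_i=Q_{i-1}\Sigma^{p/p_i}Q_i^T,\qquad Q_i\in\mathbb R^{d_i\times r},\quad Q_i^TQ_i=I,\quad X=Q_0\Sigma Q_L^T.\tag{3}$$

They are balanced and have product $X$. Put $k_i=\lceil2/p_i\rceil$. Let $c_i=p_i/4$ if $2/p_i$ is an integer, and $c_i=1/(2p_ik_i^2)$ otherwise.

**Theorem 2.** *For every $\mathbf X$ there is a factorization $\mathbf Y$ of the form (3) such that the numbers $\delta_i=\|X_i^{[p_i/2]}-Y_i^{[p_i/2]}\|_F$ satisfy*

$$\sum_{i=1}^Lc_i\delta_i^2\ \le\ \Delta(\mathbf X)\ \le\ 4C\Big(\sum_{i=1}^L\delta_i\Big)^2.$$

In particular, having zero gap, being balanced, and having the form (3) are equivalent.

### 3.3 Bi-Trace, Tri-Trace and Frobenius Penalties

Setting $p_i=1$ gives the following strengthening of Theorems 1 and 2 of [1].

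**Property 1.** *With $h=\|(U^TU)^{1/4}-(V^TV)^{1/4}\|_F$,*

$$\tfrac14h^2\le\|U\|_{\rm tr}+\|V\|_{\rm tr}-2\|UV^T\|_{S_{1/2}}^{1/2}\le h^2.$$

*With $h_1=\|(U^TU)^{1/4}-(VV^T)^{1/4}\|_F$ and $h_2=\|(V^TV)^{1/4}-(W^TW)^{1/4}\|_F$,*

$$\tfrac14(h_1^2+h_2^2)\le\|U\|_{\rm tr}+\|V\|_{\rm tr}+\|W\|_{\rm tr}-3\|UVW^T\|_{S_{1/3}}^{1/3}\le2(h_1+h_2)^2.$$

*All four constants are optimal.*

For $p_i=2$, the Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_{\rm tr}$ for $A,B\succeq0$ [19] gives the next property.

**Property 2.** *If $\|X_i^TX_i-X_{i+1}X_{i+1}^T\|_{\rm tr}\le\varepsilon$ for all $i$, then some balanced factorization $\mathbf Y$ of $X$ satisfies*

$$\sum_i\|X_i-Y_i\|_F^2\le\sum_i\|X_i\|_F^2-L\|X\|_{S_{2/L}}^{2/L}\le(L-1)^3\varepsilon.$$

This improves the order $\sqrt\varepsilon$ of [9] to $\varepsilon$ and removes the dependence on the norms of the factors. Unlike the construction in [10], it leaves the product unchanged. The first inequality is an equality when $X=0$.

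### 3.4 Problem Formulations

For a loss $f$, the original and factored objectives are

$$\Phi(X)=f(X)+\rho_p(X),\qquad F(\mathbf X)=f(X_1\cdots X_L)+\sum_i\rho_{p_i}(X_i).$$

Thus $F(\mathbf X)=\Phi(X)+\Delta(\mathbf X)$. Up to a rescaling of $\mu$, the least-squares models of [1] have $p_i=1$, $L\in\{2,3\}$ and

$$f(X)=\frac1{2\mu}\|\mathcal A(X)-b\|_2^2,\tag{4}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ is linear and $\mu>0$.

## 4 Optimization Guarantees

### 4.1 Local Minimizers and Critical Points

**Theorem 3.**

1. *Let $f$ take values in $\mathbb R\cup\{+\infty\}$, with $f(X)<\infty$. Then $\mathbf X$ is a local minimizer of $F$ if and only if it is balanced and $X$ is a local minimizer of $\Phi$ on $\{\operatorname{rank}\le d\}$. If $p<1$ and $f$ is locally Lipschitz, the rank constraint can be omitted.*

2. *Let $f$ be $C^1$ and all $p_i\le2$. With $\kappa=\max_i\|X_i\|_2^{2-p_i}$, where $0^0=1$, every $\mathbf X$ satisfies*
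$$\sum_ih_i^2\le2\kappa\operatorname{dist}^2(0,\partial F(\mathbf X)),\qquad \Delta(\mathbf X)\le2(L-1)C\kappa\operatorname{dist}^2(0,\partial F(\mathbf X)).$$

3. *Under the assumptions of part 2, if $p<1$, then $\mathbf X$ is critical for $F$ if and only if it is balanced and $X$ is critical for $\Phi$.*

Part 1 extends the Frobenius result of [7] to all exponents. A related statement for column-wise penalties at SVD-aligned points is in [6]. By part 2, the gap at an $\epsilon$-critical point is $O(\kappa\epsilon^2)$, with a constant independent of the loss and the dimensions.

### 4.2 Convergence Analysis

**Theorem 4.** *Suppose that $p<1$, all $p_i\le2$, and $\nabla f$ is locally Lipschitz. Let $\bar{\mathbf X}$ be a critical point of $F$ with product $\bar X$, and let $\theta\in[1/2,1)$. Then $F$ has KL exponent $\theta$ at $\bar{\mathbf X}$ if and only if $\Phi$ has KL exponent $\theta$ at $\bar X$.*

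The rank of $\bar X$ may be smaller than $d$, and no strict complementarity is assumed.

**Remark.** Neither condition on the exponents can be dropped, even for scalars.

- Let $L=2$, $p_1=p_2=2$ and $f(x)=(x-1)^2/2$, as in [11]. Then $\Phi$ is strongly convex, whereas $F(u,u)-F(0,0)=u^4/2$ and $\nabla F(u,u)=(u^3,u^3)$.
- Let $p<1$, $p_1>2$ and $f=0$. The points $(u,0,\dots,0)$ show that $F$ has no exponent below $1-1/p_1$ at the origin.

In both cases $\Phi$ has exponent 1/2 at the origin and $F$ does not.

Now consider proximal alternating linearized minimization (PALM) [20] for the loss (4). Write $X_{<i}=X_1\cdots X_{i-1}$ and $X_{>i}=X_{i+1}\cdots X_L$, with empty products equal to $I$. Fix $\gamma>1$ and $t_{\min}>0$. One iteration performs the following update for $i=1,\dots,L$, always using the latest factors:

$$t=\gamma\max\big\{t_{\min},\ \mu^{-1}\|\mathcal A\|^2\|X_{<i}\|_2^2\|X_{>i}\|_2^2\big\},$$

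$$X_i\leftarrow\text{a minimizer of}\quad \rho_{p_i}(Z)+\frac t2\big\|Z-X_i+t^{-1}X_{<i}^T\nabla f(X)X_{>i}^T\big\|_F^2.$$

For $L=2$ and $p_i=1$, this is the method of [1] with safeguarded step sizes.

**Theorem 5.** *Let the $p_i\in(0,2]$ be rational, with $p<1$. Fix $\mu>0$ and $l\ge1$.*

1. *For Lebesgue-almost every $(\mathcal A,b)$, the function $F$ has KL exponent 1/2 at all its critical points. From every initialization, PALM converges to a critical point $\bar{\mathbf X}$, and $\|\mathbf X^k-\bar{\mathbf X}\|_F\le K\lambda^k$ for some $K>0$ and $\lambda\in(0,1)$.*

2. *For every $\mathcal A$ and almost every $b$, the function $F$ has KL exponent 1/2 at each critical point such that $\mathcal A$ is injective on the tangent space at $\bar X$ to the matrices of rank $\operatorname{rank}(\bar X)$. PALM converges linearly whenever its limit is such a point.*

Theorem 5 of [1] guarantees only a sublinear rate unless the KL exponent is known. Part 1 gives a linear rate with no restricted isometry assumption and for any number of measurements. It holds almost surely for Gaussian measurements with independent Gaussian noise. Part 2 applies to matrix completion. The constants $K$ and $\lambda$ depend on the instance and the run, and the limit need not be a global minimizer.

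## 5 Conclusions

We replaced the factorization identities for Schatten quasi-norms by dimension-free estimates that relate the gap, the imbalance and the distance to an optimal factorization. The comparison of gap and imbalance has optimal constants for all factor exponents up to 2, including the bi-trace and tri-trace cases. For $p<1$ it implies that such factorizations preserve KL exponents in $[1/2,1)$, and hence that PALM converges linearly on generic data. We have not determined the best constants in Theorem 2 in general, or those in Theorem 1 for all exponents above 2.

---

# Supplementary Materials

## 6 More Notations

From now on $\|\cdot\|$ is the Frobenius (or Euclidean) norm, and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. Put

$$a_i=1/p_i,\qquad s=1/p=\sum_ia_i,\qquad M_i=X_i^{[p_i/2]},\qquad \ell=\sum_ih_i.$$

We call $a_i$ the *weight* of the $i$-th factor. Then

$$X_i=M_i^{[2a_i]},\qquad \rho_{p_i}(X_i)=a_i\|M_i\|^2,\qquad h_i=\big\||M_i|-|M_{i+1}^T|\big\|.$$

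Three operations preserve $\Delta$ and $\ell$.

- *Padding* adds zero rows and columns so that all factors are square and of the same size.
- *Transposition* replaces $\mathbf X$ by $(X_L^T,\dots,X_1^T)$ and reverses the weights.
- *Splitting* replaces $X_i$ by the two factors $M_i^{[2a']}$ and $|M_i|^{2a''}$, with positive weights $a'+a''=a_i$. The product is unchanged and the new imbalance is zero.

We use three standard results.

**Araki–Lieb–Thirring inequality** [15]. For $P,Q\succeq0$,

$$\rho_{1/a}(P^aQ^a)\le a\langle P,Q\rangle\ \ \text{if }0<a\le\tfrac12,\qquad \rho_{1/a}(P^aQ^a)\ge a\langle P,Q\rangle\ \ \text{if }a\ge\tfrac12.\tag{5}$$

**Divided differences** [22, Chapter V]. At a diagonal matrix with positive entries $z_j$, the derivative of $A\mapsto A^\gamma$ on symmetric matrices is entrywise multiplication by $\big((z_j^\gamma-z_k^\gamma)/(z_j-z_k)\big)_{jk}$. For $0\le\gamma\le1$, this matrix is positive semidefinite. All such quotients are extended by continuity when $z_j=z_k$.

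**Subgradients** [23]. Let $\mathcal N_Z=\{N:Z^TN=0,\ NZ^T=0\}$. This is the normal space at $Z$ to the manifold of matrices of the same rank. On that manifold $\rho_q$ is smooth, with gradient $Z^{[q-1]}$. The subdifferential formula for functions of singular values gives

$$Z^{[q-1]}\in\partial\rho_q(Z)\subseteq Z^{[q-1]}+\mathcal N_Z,\quad\text{and the inclusion is an equality if }q<1.\tag{6}$$

## 7 Proof of Theorem 1

All quantities in (1) and (2) are continuous in $\mathbf X$. By padding and perturbing, we may therefore assume that the factors are square and invertible.

The upper bound is proved by multiplying in each new factor continuously. The first lemma controls this process. The commutator argument in its proof is of the kind used for the Toda flow [24].

**Lemma 2.** *Let $S,R_0\succ0$ and $t_0\ge1/4$. For $t\ge t_0$, define $R=R(t)\succ0$ by*

$$R^{4t}=S^{2(t-t_0)}R_0^{4t_0}S^{2(t-t_0)}.$$

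*Put $E(t)=\|S-R\|^2$ and $\psi(t)=t\big(\|S\|^2-\|R\|^2+E(t)\big)$. Then $E'\le0$ and $\psi'\le2E$.*

*Proof.* The curve $R$ is smooth. Fix $t$ and put $q=4t\ge1$. Let $(x_j,u_j)$ and $(y_k,v_k)$ be orthonormal eigenpairs of $R(t)$ and $S$. Matrix entries refer to the basis $(u_j)$. For a function $\phi(x,y)$, write

$$\mathcal T[\phi]=\sum_{j,k}(u_j^Tv_k)^2\phi(x_j,y_k).$$

Then $\|R\|^2=\mathcal T[x^2]$, $\|S\|^2=\mathcal T[y^2]$ and $E=\mathcal T[(y-x)^2]$.

Differentiating the equation that defines $R$ gives

$$\frac{x_j^q-x_k^q}{x_j-x_k}R'_{jk}+4\,\mathbf 1_{\{j=k\}}\,x_j^q\log x_j=2(x_j^q+x_k^q)(\log S)_{jk}.$$

With $D=\log S-\log R$, this reads

$$R'_{jk}=2w_{jk}D_{jk},\qquad w_{jk}=\frac{(x_j-x_k)(x_j^q+x_k^q)}{x_j^q-x_k^q},\qquad w_{jj}=\frac{x_j}{2t}.$$

In particular,

$$t(\|R\|^2)'=2\sum_jx_j^2D_{jj}=2\,\mathcal T[x^2\log(y/x)],\tag{7}$$

$$E'=-4\sum_{j,k}w_{jk}(S-R)_{jk}D_{jk}.\tag{8}$$

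Direct expansion shows that $w_{jk}=x_j+x_k-2K_{jk}$, where

$$K_{jk}=x_jx_k\,\frac{x_j^{q-1}-x_k^{q-1}}{x_j^q-x_k^q}.$$

The quotient is the divided difference of $z^{1-1/q}$ at $x_j^q$ and $x_k^q$. Since $q\ge1$, we have $K\succeq0$, so $K_{jk}=\langle\xi_j,\xi_k\rangle$ for some vectors $\xi_j$. As $K_{jj}=(1-1/q)x_j$, we obtain

$$w_{jk}=\frac{x_j+x_k}{q}+\|\xi_j-\xi_k\|^2.\tag{9}$$

The second term of (9) contributes a nonnegative amount to the sum in (8). To see this, fix one coordinate of the vectors $\xi_j$, and let $B$ be the diagonal matrix of its values. Since $R$ and $\log R$ are diagonal, that coordinate contributes

$$\langle BS-SB,\ B\log S-(\log S)B\rangle=\sum_{j,k}(v_j^TBv_k)^2(y_j-y_k)(\log y_j-\log y_k)\ge0.$$

By symmetry in $j$ and $k$, the first term of (9) contributes

$$\frac2q\sum_jx_j\big\langle(S-x_jI)u_j,\ (\log S-(\log x_j)I)u_j\big\rangle=\frac1{2t}\mathcal T[x(y-x)\log(y/x)].$$

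Therefore

$$tE'\le-2\,\mathcal T[x(y-x)\log(y/x)]\le0.\tag{10}$$

Finally, (7), (10) and the inequality $y\log(y/x)\ge y-x$ give

$$\begin{aligned}\psi'&=\mathcal T[2y(y-x)]-t(\|R\|^2)'+tE'\\&\le2\,\mathcal T[y(y-x)-xy\log(y/x)]\le2\,\mathcal T[(y-x)^2]=2E.\qquad\blacksquare\end{aligned}$$

**Lemma 3.** *Allow $L\ge1$, suppose that $a_1\ge1/4$, and put $\eta=\big\||X|^{p/2}-|M_L|\big\|$. Then*

$$\eta\le\ell,\qquad \Delta+s\eta^2\le(2s-a_1)\ell^2.$$

*Proof.* Let $t_i=a_1+\dots+a_i$, and let $\ell_i=h_1+\dots+h_i$ with $\ell_0=0$. Define

$$R_i=|X_1\cdots X_i|^{1/(2t_i)},\qquad \eta_i=\big\|R_i-|M_i|\big\|,\qquad \Delta_i=\sum_{j\le i}a_j\|M_j\|^2-t_i\|R_i\|^2.$$

Then $\eta_1=\Delta_1=0$, $\eta_L=\eta$ and $\Delta_L=\Delta$.

For $i<L$, take the polar decomposition $M_{i+1}=SO$, with $S=|M_{i+1}^T|$ and $O$ orthogonal. Then $X_{i+1}=S^{2a_{i+1}}O$ and $|M_{i+1}|=O^TSO$. Apply Lemma 2, starting from $R_i$ at time $t_i$. We have $R_{i+1}=O^TR(t_{i+1})O$, so

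$$\eta_{i+1}^2=E(t_{i+1})\le E(t_i)\le(\eta_i+h_i)^2.$$

By induction, $\eta_{i+1}\le\ell_i$, which proves the first claim. It also follows that $E\le\ell_i^2$ on $[t_i,t_{i+1}]$, and that

$$E(t_i)\le\eta_i^2+2\ell_{i-1}h_i+h_i^2=\eta_i^2+\ell_i^2-\ell_{i-1}^2.$$

Integrating $\psi'\le2E$ over $[t_i,t_{i+1}]$ yields

$$\Delta_{i+1}-\Delta_i+t_{i+1}\eta_{i+1}^2-t_iE(t_i)\le2a_{i+1}\ell_i^2.$$

Insert the bound on $E(t_i)$, sum over $i$, and sum by parts:

$$\Delta+s\eta^2\le\sum_{i=1}^{L-1}\big[2a_{i+1}\ell_i^2+t_i(\ell_i^2-\ell_{i-1}^2)\big]=s\ell^2+\sum_{i=1}^{L-1}a_{i+1}\ell_i^2\le(2s-a_1)\ell^2.\qquad\blacksquare$$

### Proof of Theorem 1

Inequality (2) is the first claim of Lemma 3, applied to $\mathbf X$ and to its transposition.

**(I) Upper bound.** Assume first that $a_1,a_L\ge1/4$. Then $s\ge1/2$ and $C=s-\min\{a_1,a_L\}\ge s/2$. We apply Lemma 3 from both ends of the factorization.

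After splitting at most one factor, there is an index $j$ with $a_1+\dots+a_j=s/2$. The end weights become $\min\{a_1,s/2\}$ and $\min\{a_L,s/2\}$, so their minimum is unchanged. Put

$$P=|X_1\cdots X_j|^{1/s},\qquad Q=|(X_{j+1}\cdots X_L)^T|^{1/s}.$$

Let $\Delta',\ell'$ and $\Delta'',\ell''$ be the gaps and total imbalances of the two halves, so that $\ell=\ell'+h_j+\ell''$. Let $\eta'=\|P-|M_j|\|$ and $\eta''=\|Q-|M_{j+1}^T|\|$. Lemma 3, applied to the first half and to the transposed second half, gives

$$\eta'\le\ell',\quad \Delta'+\tfrac s2\eta'^2\le C\ell'^2,\qquad \eta''\le\ell'',\quad \Delta''+\tfrac s2\eta''^2\le C\ell''^2.$$

The matrices $X$ and $P^sQ^s$ have the same singular values, so $\rho_p(X)\ge s\langle P,Q\rangle$ by (5). Hence

$$\begin{aligned}\Delta&=\Delta'+\Delta''+\tfrac s2\|P\|^2+\tfrac s2\|Q\|^2-\rho_p(X)\\&\le\Delta'+\Delta''+\tfrac s2\|P-Q\|^2\\&\le C\ell'^2+C\ell''^2+\tfrac s2\big[(\eta'+h_j+\eta'')^2-\eta'^2-\eta''^2\big].\end{aligned}$$

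The bracket is nonnegative and nondecreasing in $\eta'$ and $\eta''$. Replacing these by $\ell'$ and $\ell''$, and $s/2$ by $C$, gives $\Delta\le C\ell^2$.

If $a_1<1/4$, put $a=1/4-a_1$ and replace $X_1$ by $M_1^{[1/2]}=|M_1^T|^{2a}X_1$, with weight $1/4$. The imbalances are unchanged. The gap does not decrease, because Lemma 1 gives

$$\rho_{1/(s+a)}\big(|M_1^T|^{2a}X\big)\le a\|M_1\|^2+\rho_p(X).$$

Treat $a_L<1/4$ in the same way. The case already proved then gives the stated constant $C$.

**(II) Lower bound.** We have $c\le1/4$ and $2c\le a_i$ for every $i$. Write

$$X_i=|M_i^T|^{2c}\,M_i^{[2a_i-4c]}\,|M_i|^{2c}.$$

Regroup the product $X$, keeping the order, into the following factors:

- the end factors $|M_1^T|^{2c}$ and $|M_L|^{2c}$, each of weight $c$;
- the factors $M_i^{[2a_i-4c]}$, of weights $a_i-2c$;
- the factors $|M_i|^{2c}|M_{i+1}^T|^{2c}$, each of weight $2c$.

A factor of weight zero is orthogonal, and we absorb it into a neighbor. The weights sum to $s$, so Lemma 1 and (5) give

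$$\begin{aligned}\rho_p(X)&\le c\|M_1\|^2+c\|M_L\|^2+\sum_{i=1}^L(a_i-2c)\|M_i\|^2+2c\sum_{i=1}^{L-1}\big\langle|M_i|,|M_{i+1}^T|\big\rangle\\&=\sum_{i=1}^La_i\|M_i\|^2-c\sum_{i=1}^{L-1}h_i^2.\end{aligned}$$

**(III) Sharpness.** Let all $p_i\le2$, and let $u,v\in\mathbb R^2$ be unit vectors at a small angle $\omega$. Take $X_i=uu^T$ for $i<L$ and $X_L=vv^T$. Then $\Delta=(1-\cos^p\omega)/p$ and $\sum_ih_i^2=2\sin^2\omega$. Their ratio tends to $1/4$ as $\omega\to0$.

Next, set an end factor of smaller weight equal to $0$, and all other factors equal to $uu^T$. Then $\ell=1$ and $\Delta=s-\min\{a_1,a_L\}=C$. $\blacksquare$

## 8 Proof of Theorem 2

We first collect three inequalities. The first is due to Araki and Yamagami [25], and the second uses the refined Young inequality of [26].

**Lemma 4.** *Let $M$ and $W$ be matrices of the same size.*

1. $\big\||M|-|W|\big\|+\big\||M^T|-|W^T|\big\|\le2\|M-W\|$.

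2. *For $0<\nu\le1/2$,*
$$\nu\|M\|^2+(1-\nu)\|W\|^2-\langle M^{[2\nu]},W^{[2-2\nu]}\rangle\ge\tfrac\nu2\|M-W\|^2.$$
*For $\nu=1/2$, the left side equals $\frac12\|M-W\|^2$.*

3. *Let $\Lambda,\Gamma$ be nonnegative diagonal matrices, and let $U_0,\dots,U_k$ and $V_0,\dots,V_k$ have orthonormal columns and compatible sizes. Then*
$$\|U_0\Lambda U_k^T-V_0\Gamma V_k^T\|^2\le k\sum_{j=1}^k\|U_{j-1}\Lambda U_j^T-V_{j-1}\Gamma V_j^T\|^2.$$

*Proof.* After padding with zeros and completing orthonormal bases, we may assume that all matrices are square and that the $U_j,V_j$ are orthogonal. In parts 1 and 2, write $M=U_0\Lambda U_1^T$ and $W=V_0\Gamma V_1^T$.

All sums below run over pairs $(\alpha,\beta)$, with $x=\Lambda_{\alpha\alpha}$, $y=\Gamma_{\beta\beta}$ and $o_j=(U_j^TV_j)_{\alpha\beta}$. The rows and columns of $U_j^TV_j$ are unit vectors, so expanding the square gives

$$\|U_i\Lambda U_j^T-V_i\Gamma V_j^T\|^2=\sum\Big[(x-y)^2\,\frac{o_i^2+o_j^2}2+xy\,(o_i-o_j)^2\Big].\tag{11}$$

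Taking $(i,j)=(0,0),(1,1),(0,1)$ shows that the squares of the two terms on the left of part 1 sum to at most $2\|M-W\|^2$. This proves part 1. Part 3 follows from (11), because

$$o_0^2+o_k^2\le\sum_{j=1}^k(o_{j-1}^2+o_j^2),\qquad (o_0-o_k)^2\le k\sum_{j=1}^k(o_{j-1}-o_j)^2.$$

For part 2, put $\pi_\pm=(o_0\pm o_1)^2/4$, $A=\nu x^2+(1-\nu)y^2$ and $B=x^{2\nu}y^{2-2\nu}$. The left side equals $\sum[(A-B)\pi_++(A+B)\pi_-]$, whereas

$$\|M-W\|^2=\sum\big[(x-y)^2\pi_++(x+y)^2\pi_-\big].$$

The weighted AM–GM inequality gives $B\le2\nu xy+(1-2\nu)y^2$, so $A-B\ge\nu(x-y)^2$. Also $A+B\ge\nu(x^2+y^2)\ge\frac\nu2(x+y)^2$. This proves the inequality, and the identity for $\nu=1/2$ is immediate. $\blacksquare$

### Proof of Theorem 2

For any balanced $\mathbf Y$, the triangle inequality and Lemma 4(1) give $\ell\le2\sum_i\delta_i$. The upper bound therefore follows from Theorem 1. It remains to choose $\mathbf Y$ so that the lower bound holds. If $X=0$, take $\mathbf Y=0$ and use $c_i\le a_i$. So assume that $r\ge1$.

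Split each $X_i$ into $k_i$ pieces of equal weight $a_i/k_i\le1/2$. This gives $X=Z_1\cdots Z_J$ with $J=\sum_ik_i$ and $Z_j=N_j^{[2\nu_j]}$, where the weights $\nu_j$ sum to $s$. For the pieces of $X_i$, the matrices $N_j$ are $M_i,|M_i|,\dots,|M_i|$.

We triangularize the pieces simultaneously, as in product SVD algorithms [27]. Let $X=U\Sigma V^T$ be a skinny SVD and put $V_J=V$. For $j=J,\dots,1$, take the thin QR factorization

$$Z_jV_j=V_{j-1}T_j,$$

where $T_j\in\mathbb R^{r\times r}$ is upper triangular with positive diagonal. This is possible because $Z_j\cdots Z_JV$ has full column rank. Now $U\Sigma=XV=V_0T_1\cdots T_J$. Uniqueness of the QR factorization gives $V_0=U$ and $T_1\cdots T_J=\Sigma$.

Put $\Gamma=\Sigma^{p/2}=\operatorname{diag}(g_\beta)$ and $W_j=V_{j-1}\Gamma V_j^T$. For each $\beta$, the $J$ positive numbers $g_\beta^{-2\nu_j}(T_j)_{\beta\beta}$ have product 1. By the AM–GM inequality,

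$$\sum_j\langle Z_j,W_j^{[2-2\nu_j]}\rangle=\sum_\beta g_\beta^2\sum_jg_\beta^{-2\nu_j}(T_j)_{\beta\beta}\ge J\|\Gamma\|^2.$$

Since $\rho_p(X)=s\|\Gamma\|^2$ and $\|W_j\|=\|\Gamma\|$, Lemma 4(2) yields

$$\Delta\ge\sum_j\Big[\nu_j\|N_j\|^2+(1-\nu_j)\|W_j\|^2-\langle N_j^{[2\nu_j]},W_j^{[2-2\nu_j]}\rangle\Big]\ge\sum_j\tilde\nu_j\|N_j-W_j\|^2.$$

Here $\tilde\nu_j=1/2$ if $\nu_j=1/2$, and $\tilde\nu_j=\nu_j/2$ otherwise.

Define $\mathbf Y$ by (3), with $Q_0=V_0$ and $Q_i=V_{k_1+\dots+k_i}$. Apply Lemma 4(3) to the pieces of $X_i$, taking $U_0$ to be the left singular vectors of $M_i$ and $U_1=\dots=U_{k_i}$ its right singular vectors. This gives $\delta_i^2\le k_i\sum_j\|N_j-W_j\|^2$, where $j$ runs over those pieces. For each of them $\tilde\nu_j/k_i=c_i$. Hence $\Delta\ge\sum_ic_i\delta_i^2$. $\blacksquare$

## 9 Proof of Theorem 3

We need two lemmas, which lift points and subgradients from $\Phi$ to $F$.

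**Lemma 5.** *Let $\bar{\mathbf X}$ be balanced, with product $\bar X$. Given a neighborhood of $\bar{\mathbf X}$, every $Z$ of rank at most $d$ that is sufficiently close to $\bar X$ has a balanced factorization in that neighborhood.*

*Proof.* Write $\bar{\mathbf X}$ in the form (3). Suppose that the claim fails along a sequence $Z_k\to\bar X$, and take SVDs $Z_k=U_k\Sigma_kV_k^T$ with $d$ columns. Along a subsequence, $U_k$ and $V_k$ converge, and $\Sigma_k\to\Sigma\oplus0$. The first $r$ columns of the two limits are $Q_0O$ and $Q_LO$, for some orthogonal $O$ that commutes with $\Sigma$.

For $0<i<L$, extend $Q_iO$ to a matrix $\tilde Q_i$ with $d$ orthonormal columns. Put $\tilde Q_0=U_k$ and $\tilde Q_L=V_k$. The factors $\tilde Q_{i-1}\Sigma_k^{p/p_i}\tilde Q_i^T$ are balanced, have product $Z_k$, and converge to $\bar X_i$. This is a contradiction. $\blacksquare$

For $f\in C^1$, the elements $\boldsymbol\Xi$ of $\partial F(\mathbf X)$ are the tuples with

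$$\Xi_i\in X_{<i}^T\nabla f(X)X_{>i}^T+\partial\rho_{p_i}(X_i).$$

By (6), each of them satisfies

$$X_i^T\Xi_i-\Xi_{i+1}X_{i+1}^T=|M_i|^2-|M_{i+1}^T|^2,\tag{12}$$

$$\Xi_1X_1^T=\nabla f(X)X^T+|M_1^T|^2,\qquad X_L^T\Xi_L=X^T\nabla f(X)+|M_L|^2.\tag{13}$$

If $p<1$, then (6) also gives

$$\partial\Phi(Z)=G(Z)+\mathcal N_Z,\qquad G(Z):=\nabla f(Z)+Z^{[p-1]}.\tag{14}$$

**Lemma 6.** *Let $f\in C^1$ and $p<1$. If $\mathbf X$ is balanced and $H\in\partial\Phi(X)$, then $(X_{<i}^THX_{>i}^T)_i\in\partial F(\mathbf X)$.*

*Proof.* Write $\mathbf X$ in the form (3). Since $L\ge2$, we have $X_{<i}^TNX_{>i}^T=0$ for every $N\in\mathcal N_X$. Moreover,

$$X_{<i}^TX^{[p-1]}X_{>i}^T=Q_{i-1}\Sigma^{p-p/p_i}Q_i^T=X_i^{[p_i-1]}.$$

The claim follows from (14) and (6). $\blacksquare$

### Proof of Theorem 3

**Part 1.** Sufficiency follows from $F=\Phi+\Delta$, since $\Delta\ge0$ with equality at balanced points.

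Conversely, let $\mathbf X$ be a local minimizer of $F$. Replacing $(X_i,X_{i+1})$ by $(X_ie^{tB},e^{-tB}X_{i+1})$ preserves the product and the ranks of the factors. The derivative of $F$ along this curve at $t=0$ is $\langle|M_i|^2-|M_{i+1}^T|^2,B\rangle$. It vanishes for every $B$, so $\mathbf X$ is balanced. By Lemma 5, $X$ is then a local minimizer of $\Phi$ on $\{\operatorname{rank}\le d\}$.

Suppose also that $p<1$ and that $f$ is $K$-Lipschitz near $X$. For $Z$ near $X$, let $Z_r$ be its SVD truncated to rank $r=\operatorname{rank}(X)$. Then $Z_r$ is near $X$, and $\sigma_j(Z)$ is small for $j>r$. Hence

$$\Phi(Z)\ge\Phi(Z_r)+\sum_{j>r}\Big(\frac{\sigma_j(Z)^p}p-K\sigma_j(Z)\Big)\ge\Phi(Z_r)\ge\Phi(X).$$

**Part 2.** Fix $i$ and $\boldsymbol\Xi\in\partial F(\mathbf X)$. Let $(x_j,u_j)$ and $(y_k,v_k)$ be orthonormal eigenpairs of $|M_i|$ and $|M_{i+1}^T|$. Then

$$X_iu_j=x_j^{2/p_i}u_j',\qquad X_{i+1}^Tv_k=y_k^{2/p_{i+1}}v_k',$$

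where each primed family consists of orthonormal vectors and zero vectors. The exponents are at most 2, so $x_j^{2/p_i}\le\sqrt\kappa\,x_j$ and $y_k^{2/p_{i+1}}\le\sqrt\kappa\,y_k$. By (12),

$$|x_j^2-y_k^2|\,|u_j^Tv_k|\le\sqrt\kappa\,\big(x_j|u_j'^T\Xi_iv_k|+y_k|u_j^T\Xi_{i+1}v_k'|\big).$$

Dividing by $x_j+y_k$ and squaring gives

$$(x_j-y_k)^2(u_j^Tv_k)^2\le\kappa\big[(u_j'^T\Xi_iv_k)^2+(u_j^T\Xi_{i+1}v_k')^2\big].$$

This also holds when $x_j=y_k=0$. Summing over $j,k$, we get $h_i^2\le\kappa(\|\Xi_i\|^2+\|\Xi_{i+1}\|^2)$. Summing over $i$ proves the first bound. The second follows from (1) and $\ell^2\le(L-1)\sum_ih_i^2$.

**Part 3.** A critical point $\mathbf X$ is balanced by part 2, so $|M_1^T|^2=|X^T|^p$ and $|M_L|^2=|X|^p$. With $\boldsymbol\Xi=0$, (13) becomes $G(X)X^T=0$ and $X^TG(X)=0$. Thus $G(X)\in\mathcal N_X$, and $X$ is critical by (14). The converse is Lemma 6 with $H=0$. $\blacksquare$

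## 10 Proof of Theorem 4

By Theorem 3, $\bar{\mathbf X}$ is balanced, so $F(\bar{\mathbf X})=\Phi(\bar X)$. Let $r=\operatorname{rank}(\bar X)$. Every $Z$ near $\bar X$ has rank at least $r$. If its rank exceeds $r$, testing (14) against its $(r+1)$-st pair of singular vectors gives

$$\operatorname{dist}(0,\partial\Phi(Z))\ge\sigma_{r+1}(Z)^{p-1}-\|\nabla f(Z)\|_2\ge1.\tag{15}$$

So the KL inequality for $\Phi$ at $\bar X$ needs to be checked only on matrices of rank $r$.

($\Longrightarrow$) Let $Z$ be near $\bar X$ and of rank $r$. By Lemma 5, it has a balanced factorization $\mathbf Z$ near $\bar{\mathbf X}$, and $F(\mathbf Z)=\Phi(Z)$. By Lemma 6, $\operatorname{dist}(0,\partial F(\mathbf Z))$ is at most a constant times $\operatorname{dist}(0,\partial\Phi(Z))$. The KL inequality for $F$ thus implies the one for $\Phi$.

($\Longleftarrow$) Let $\mathbf X$ be near $\bar{\mathbf X}$, let $\boldsymbol\Xi\in\partial F(\mathbf X)$, and put $\epsilon=\|\boldsymbol\Xi\|$. Since $F$ is locally bounded, we may assume that $\epsilon\le1$. The constants in $O(\cdot)$ are uniform on a small neighborhood of $\bar{\mathbf X}$. Theorem 3(2) gives

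$$\ell=O(\epsilon),\qquad \Delta(\mathbf X)=O(\epsilon^2).\tag{16}$$

We first bound the small singular values of $X$. Let $(\sigma,u,v)$ be a singular triple of $X$ with index greater than $r$, and put $y=\||M_1^T|u\|$. Then $\|X_1^Tu\|\le\sqrt\kappa\,y$, and (13) gives

$$y^2=u^T\Xi_1X_1^Tu-\sigma\,u^T\nabla f(X)v\le\sqrt\kappa\,\epsilon y+\sigma\|\nabla f(X)\|_2.$$

Together with (2), this implies

$$\sigma^{p/2}\le y+\ell\le\sqrt\kappa\,\epsilon+\ell+\sigma^{1/2}\|\nabla f(X)\|_2^{1/2}.$$

Since $p<1$ and $\sigma$ is small, the last term is at most $\sigma^{p/2}/2$. Therefore $\sigma^p=O(\epsilon^2)$.

Let $Z$ be the SVD of $X$ truncated to rank $r$. It is near $\bar X$, and the preceding bound shows that

$$\|X-Z\|,\quad |\Phi(X)-\Phi(Z)|,\quad \big\||X|^p-|Z|^p\big\|,\quad \big\||X^T|^p-|Z^T|^p\big\|\quad\text{are all }O(\epsilon^2).\tag{17}$$

Next we show that $Z$ is nearly critical. Squaring is Lipschitz on bounded sets of matrices, so (2) and (16) give $|X^T|^p=|M_1^T|^2+O(\epsilon)$. Using (17), the Lipschitz continuity of $\nabla f$, and (13), we obtain

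$$G(Z)Z^T=\nabla f(Z)Z^T+|Z^T|^p=\nabla f(X)X^T+|M_1^T|^2+O(\epsilon)=O(\epsilon).$$

In the same way, $Z^TG(Z)=O(\epsilon)$. If $r\ge1$, then $\sigma_r(Z)$ is bounded away from zero, and

$$\operatorname{dist}(0,\partial\Phi(Z))=\operatorname{dist}(G(Z),\mathcal N_Z)\le\frac{\|G(Z)Z^T\|+\|Z^TG(Z)\|}{\sigma_r(Z)}=O(\epsilon).$$

The KL inequality for $\Phi$ now gives $(\Phi(Z)-\Phi(\bar X))_+=O(\epsilon^{1/\theta})$. This also holds if $r=0$, since then $Z=\bar X$. Finally,

$$F(\mathbf X)-F(\bar{\mathbf X})=\Delta(\mathbf X)+[\Phi(X)-\Phi(Z)]+[\Phi(Z)-\Phi(\bar X)]\le O(\epsilon^2)+O(\epsilon^{1/\theta}).$$

As $1/\theta\le2$, the right side is $O(\epsilon^{1/\theta})$. $\blacksquare$

## 11 Proof of Theorem 5

Let $\mathcal M_r$ be the manifold of $m\times n$ matrices of rank $r$. By (14), $\operatorname{dist}(0,\partial\Phi(Z))$ equals the norm of the Riemannian gradient of $\Phi|_{\mathcal M_r}$ at each $Z\in\mathcal M_r$.

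Near a nondegenerate critical point $\bar X$ of $\Phi|_{\mathcal M_r}$, this norm is at least a constant times $\|Z-\bar X\|$, and $\Phi(Z)-\Phi(\bar X)=O(\|Z-\bar X\|^2)$. By (15), $\Phi$ then has KL exponent 1/2 at $\bar X$. At $\bar X=0$, the same conclusion follows from (15) alone. In view of Theorems 3 and 4, the claims about exponents reduce to nondegeneracy for each $r\ge1$.

We use the parametric transversality theorem [28] in the following form. Let $\Phi_\omega$ be a smooth family of functions on a manifold $\mathcal M$, with $\omega$ in a Euclidean space. Suppose that, whenever $\operatorname{grad}\Phi_\omega(X)=0$, the derivative of $\operatorname{grad}\Phi_\omega(X)$ with respect to $\omega$ maps onto $T_X\mathcal M$. Then for almost every $\omega$, all critical points of $\Phi_\omega$ are nondegenerate.

**Part 1.** Take $\omega=(\mathcal A,b)$ and $\mathcal M=\mathcal M_r$, and write $\mathcal A(X)_j=\langle A_j,X\rangle$. Let $X\in\mathcal M_r$ be critical, with residual $z=\mathcal A(X)-b$. The matrix $X$ is itself a tangent vector at $X$, so

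$$\mu^{-1}\langle z,\mathcal A(X)\rangle+\|X\|_{S_p}^p=0.$$

Hence $z_j\ne0$ for some $j$. For any matrix $B$, replace $(A_j,b_j)$ by $(A_j+B,\ b_j+\langle B,X\rangle)$. This leaves $z$ unchanged and adds $z_jB/\mu$ to $\nabla f(X)$. The required derivative is therefore onto. Taking the union of the exceptional null sets over the finitely many ranks gives the exponent 1/2 at all critical points.

**Part 2.** Take $\omega=b$, and let $\mathcal M$ be the open subset of $\mathcal M_r$ on which $\mathcal A$ is injective on the tangent space. The derivative with respect to $b$ is $-\mu^{-1}\mathcal A^*$, followed by orthogonal projection onto the tangent space. It is the adjoint of an injective map, so it is onto.

**Convergence.** We apply the PALM convergence theorem [20], whose rate statement follows [21]. It concerns a semi-algebraic objective that is the sum of a smooth term and proper lower semicontinuous block penalties, all bounded below. The gradient of the smooth term must be Lipschitz on bounded sets. The proximal parameters must equal $\gamma>1$ times block Lipschitz constants that stay in a compact subset of $(0,\infty)$. Then every bounded PALM sequence converges to a critical point, and the convergence is linear if the KL exponent at the limit is 1/2.

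Here $F$ is semi-algebraic because the $p_i$ are rational, and its smooth term is a polynomial. Each $t/\gamma$ is a Lipschitz constant of the corresponding block gradient, so no update increases $F$. Since $F$ is coercive, the iterates are bounded. The values $t/\gamma$ are then bounded above, and they are at least $t_{\min}$. All the hypotheses hold, and both convergence claims follow. $\blacksquare$
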